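# Strong consistency of integrated depth for functional data: a short elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated depth of a curve is the time average of a finite-dimensional depth of its values. Nagy, Gijbels, Omelka and Hlubinka showed that, for independent identically distributed continuous curves, uniform almost sure consistency passes from any jointly Borel depth with values in $[0,1]$ to its integrated version. Their proof relies on a measurability theorem for suprema over image admissible Suslin classes. We prove the same theorem from Fubini's theorem, dominated convergence and one lemma on projections, which we prove in full by an elementary argument. No supremum has to be shown measurable. The lemma also gives short proofs of their measurability and weak consistency theorems and, for upper semicontinuous depths that vanish at infinity but not identically, of their theorem on the generalized median. It further shows that strong consistency uniform over all distributions is inherited.

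**Mathematics Subject Classification.** 62G20, 60F15, 28A05.

**Keywords and phrases.** Functional data, generalized median, integrated depth, measurable projection, strong consistency.

## 1. Introduction

A depth function ranks observations by how central they are in a distribution. A curve can be ranked by computing the depth of its value at each time and averaging over time. This construction is due to Fraiman and Muniz [8]. It includes the modified band depth [11] and, for deterministic weights, the multivariate functional depth of [3].

For statistical use, the sample depth should converge to the population depth uniformly over all curves. Cuevas and Fraiman [4] obtained convergence in mean for their integrated dual depth by dominated convergence. Almost sure convergence is harder, because each of the uncountably many time points has its own exceptional null set. Nagy, Gijbels, Omelka and Hlubinka ([14], Thm. 5.3) resolved this problem. They proved that if a jointly Borel depth with values in $[0,1]$ is strongly consistent at each marginal distribution of a continuous random curve, then the integrated depth is strongly consistent. The theory was later extended to noisy and discontinuous curves [13], to more flexible functionals [15] and to partially observed curves [7].

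To our knowledge, the argument in [14] is still the reference proof in this generality. It has three stages:

- continuity of the marginal distribution, jointly in time and in the law of the curve;
- joint universal measurability of the maximal error, obtained from a theorem on image admissible Suslin classes ([6], Cor. 5.3.5), which rests on the theory of analytic sets;
- integration of the maximal error by Fubini's theorem.

We keep the use of Fubini's theorem and dominated convergence from [4, 14], and simplify the rest in two ways.

1. We test convergence along sequences of points instead of integrating a supremum. All the exceptional sets then combine into the projection of a single Borel set, and it suffices to show that this projection is null.
2. Every closed subset of the projection is null by Fubini's theorem. A two-step argument (Lemma 3.1) shows that the projection is then null as well. It uses no Suslin schemes, auxiliary spaces or selection theorems.

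The *statement* of Lemma 3.1 is classical: it is a form of Lusin's theorem on the measurability of projections ([10], Thm. 21.10). The second step of its proof is Choquet's method of successive truncation [2]. The first step is a sequential variant of Frolík's complete sequences of covers [9], in a form that can be checked for Borel sets in a few lines. Earlier elementary proofs of the projection theorem appear in [1, 5, 12, 18].

Section 2 fixes the notation and Section 3 proves the lemma. The main theorem is proved in Section 4.1, using only (2.2), (2.3) and Lemma 3.1. Sections 3.2, 4.2 and 4.3 recover Theorems 3.1, 5.2 and 5.4 of [14] from the same lemma. Appendix A compares the proofs. It also shows that, under the continuum hypothesis, the Borel assumption cannot be weakened to universal measurability. No result of [14] is used in any proof.

## 2. Integrated depths and modes of consistency

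### 2.1. Integrated depth

For a separable metric space $S$, let $\mathcal P(S)$ be the space of Borel probability measures on $S$ with the weak topology. Let $\mathcal C$ be the space of continuous functions $[0,1]\to\mathbb R^K$ with the uniform norm, and let $\mathcal B\supset\mathcal C$ be the set of all Borel functions $[0,1]\to\mathbb R^K$. Random elements are defined on a probability space $(\Omega,\mathcal F,\mathsf P)$, which we may take to be complete.

A *depth* is a function $D\colon\mathbb R^K\times\mathcal P(\mathbb R^K)\to[0,1]$. We use three conditions, with their labels from [14].

- **(D₄)** For every $Q$, $D(u;Q)\to0$ as $\|u\|\to\infty$.
- **(D₅)** For every $Q$, $D(\cdot\,;Q)$ is upper semicontinuous.
- **(D₇)** $D$ is jointly Borel, and $D(\cdot\,;Q)\not\equiv0$ for every $Q$.

As in [14], condition (D₇) is assumed throughout. Its second half and conditions (D₄), (D₅) are needed only in Section 4.3.

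Fix $\mu\in\mathcal P([0,1])$. For $P\in\mathcal P(\mathcal C)$, let $P_t$ be the image of $P$ under $x\mapsto x(t)$.

**Definition 2.1.** The integrated depth of $x\in\mathcal B$ with respect to $P\in\mathcal P(\mathcal C)$ is
$$
FD(x;P)=\int_0^1 D(x(t);P_t)\,\mathrm d\mu(t). \tag{2.1}
$$

For bounded continuous $g$, the function $t\mapsto\int g(x(t))\,\mathrm dP(x)$ is continuous by dominated convergence. Thus $t\mapsto P_t$ is continuous, and the integrand in (2.1) is a composition of Borel maps.

Let $X=(X_1,X_2,\dots)$ be a sequence of independent curves with law $P$, and let $P_n$ be the empirical measure of the first $n$. For $\xi\in\mathcal C^{\mathbb N}$ put $P_{n,t}(\xi)=n^{-1}\sum_{i\le n}\delta_{\xi_i(t)}$. This measure depends continuously on $(t,\xi)$, so
$$
e_n(t,\xi,u)=\bigl|D(u;P_t)-D(u;P_{n,t}(\xi))\bigr| \quad\text{is Borel in }(t,\xi,u). \tag{2.2}
$$
By (2.1), every $x\in\mathcal B$ satisfies
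$$
|FD(x;P)-FD(x;P_n)|\le\int_0^1 e_n(t,X,x(t))\,\mathrm d\mu(t). \tag{2.3}
$$

### 2.2. Modes of consistency

Write $Q_n$ for the empirical measures of an independent sample from $Q\in\mathcal P(\mathbb R^K)$, and set
$$
\Delta_n^{D}(Q)=\sup_{u\in\mathbb R^K}|D(u;Q)-D(u;Q_n)|,\qquad
\Delta_n^{FD}(P)=\sup_{x\in\mathcal B}|FD(x;P)-FD(x;P_n)|.
$$
Let $\Delta_n$ denote either error. The corresponding depth satisfies

- **(sC₁)** at a given distribution if $\Delta_n\to0$ almost surely;
- **(sC₂)** if (sC₁) holds at every distribution;
- **(sC₃)** if, for each $\varepsilon>0$, $\mathsf P(\sup_{k\ge n}\Delta_k>\varepsilon)\to0$ uniformly over all distributions;
- **(wC₁)** at a given distribution if $\mathsf P(\Delta_n>\varepsilon)\to0$ for each $\varepsilon>0$;
- **(wC₂)** if (wC₁) holds at every distribution;
- **(wC₃)** if the convergence in (wC₁) is uniform over all distributions.

Outer probability is meant whenever an event is not known to be measurable (see Remark 3.4). In [14] the supremum in $\Delta_n^{FD}$ runs over $\mathcal C$ only, so the statements below contain the ones made there.

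## 3. Measurability

### 3.1. Projections of Borel sets

The outer measure $\nu^*$ of a Borel probability measure $\nu$ satisfies
$$
A_n\uparrow A\quad\Longrightarrow\quad\nu^*(A_n)\uparrow\nu^*(A). \tag{3.1}
$$
Indeed, take Borel sets $H_n\supset A_n$ with $\nu(H_n)=\nu^*(A_n)$. Then $A\subset\liminf H_n$, and $\nu(\liminf H_n)\le\lim\nu^*(A_n)$.

**Lemma 3.1.** *Let $\nu$ be a Borel probability measure on a metric space $Y$, let $B\subset Y\times\mathbb R^{\mathbb N}$ be Borel, and let $\pi$ be the projection onto $Y$. If $\nu^*(\pi B)>c$, then $\pi B$ contains a closed set $F$ with $\nu(F)\ge c$.*

*Proof.* **Step 1.** We claim that there is a countable family $\Phi$ of functions $Y\times\mathbb R^{\mathbb N}\to[0,\infty)$ such that
$$
z_k\in B,\quad z_k\to z,\quad \sup_k\varphi(z_k)<\infty\ \text{ for each }\varphi\in\Phi
\qquad\Longrightarrow\qquad z\in B. \tag{3.2}
$$
For a closed set, the empty family works. Suppose that $\Phi_i$ works for $B_i$, $i\in\mathbb N$. Then $\bigcup_i\Phi_i$ works for $\bigcap_iB_i$. For $\bigcup_iB_i$, add to $\bigcup_i\Phi_i$ the function $\min\{i:z\in B_i\}$, set to $0$ outside the union. If this function is bounded along $(z_k)$, then a subsequence lies in a single $B_i$, and hence $z\in B_i$.

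In particular the claim holds for open sets, which are countable unions of closed sets. The sets that satisfy the claim together with their complements therefore form a $\sigma$-algebra containing the closed sets. This proves the claim for all Borel sets.

**Step 2.** Add to $\Phi$ the functions $(y,w)\mapsto|w^{(i)}|$, where $w^{(i)}$ is the $i$th coordinate of $w\in\mathbb R^{\mathbb N}$. Enumerate the enlarged family as $\varphi_1,\varphi_2,\dots$ By (3.1), we can choose numbers $a_1,a_2,\dots$ one after another so that the sets
$$
C_k=B\cap\{\varphi_1\le a_1,\dots,\varphi_k\le a_k\}
$$
satisfy $\nu^*(\pi C_k)>c$ for all $k$. The closures $\overline{\pi C_k}$ decrease to a closed set $F$ with $\nu(F)\ge c$.

Given $y\in F$, pick $(y_k,w_k)\in C_k$ with $y_k\to y$. Each $\varphi_j$ is bounded along this sequence, being at most $a_j$ for $k\ge j$. In particular each coordinate of $w_k$ is bounded, so a diagonal subsequence of $(w_k)$ converges to some $w$. By (3.2), $(y,w)\in B$. Hence $F\subset\pi B$. ∎

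### 3.2. Measurability of the integrand and of its suprema

This subsection is not needed for the main theorem. A function is *universally measurable* if it is measurable for the completion of every Borel probability measure $\nu$. For each $\nu$, such a function agrees with a Borel function outside a Borel $\nu$-null set.

**Corollary 3.2.** *Let $Y$ be a metric space and let $U$ be homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$, for instance $U=\mathbb R^K$. If $f\colon Y\times U\to[-\infty,\infty]$ is Borel, then $y\mapsto\sup_uf(y,u)$ is universally measurable.*

*Proof.* For real $a$, the set $\{y:\sup_uf(y,u)>a\}$ is the projection of the Borel set $\{f>a\}$. By Lemma 3.1, its inner and outer measures coincide for every $\nu$. ∎

The next statement contains all five parts of Theorem 3.1 of [14].

**Theorem 3.3.** *Let $D$ satisfy* (D₇).

(i) *The functions $(t,u,P)\mapsto D(u;P_t)$ and $(t,x,P)\mapsto D(x(t);P_t)$, where $u\in\mathbb R^K$ and $x\in\mathcal C$, are jointly Borel. So are their sections, and so is $t\mapsto D(x(t);P_t)$ for $x\in\mathcal B$.*

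(ii) *The functions $(t,P,\widetilde P)\mapsto\sup_{x\in\mathcal C}|D(x(t);P_t)-D(x(t);\widetilde P_t)|$ and, for each $P$, $t\mapsto\sup_uD(u;P_t)$ are universally measurable.*

*Proof.* Suppose that $t_k\to t$ and that random curves $Z_k$ converge in law to $Z$. Then $(t_k,Z_k)\to(t,Z)$ in law by Slutsky's lemma. Since $(t,x)\mapsto x(t)$ is continuous, $Z_k(t_k)\to Z(t)$ in law. Thus $(t,P)\mapsto P_t$ is continuous, and (i) follows by composition.

In (ii), the supremum over $x\in\mathcal C$ is a supremum over $u=x(t)\in\mathbb R^K$. Corollary 3.2 therefore applies to both functions. ∎

**Remark 3.4.** By Corollary 3.2, each $\Delta_n^D(Q)$ is a universally measurable function of the sample. These errors are thus random variables whose joint law depends only on $Q$.

The supremum of $|FD(x;P)-FD(x;P_n)|$ over $x\in\mathcal C$ is also a random variable. Indeed, the difference is jointly Borel in $x$ and the sample by Fubini's theorem, and every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ ([10], Thm. 4.17). For the supremum considered in [14], outer probabilities are therefore ordinary ones.

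## 4. Consistency

### 4.1. Strong consistency

We now prove Theorem 5.3 of [14]. The argument needs the hypothesis only for almost all $t$, and gives uniformity over all Borel curves.

**Theorem 4.1.** *Let $D$ satisfy* (D₇) *and let $P\in\mathcal P(\mathcal C)$.*

(i) *If $D$ satisfies* (sC₁) *at $P_t$ for $\mu$-almost all $t$, then $FD$ satisfies* (sC₁) *at $P$.*

(ii) *If $D$ satisfies* (sC₂), *then so does $FD$.*

*Proof.* Part (ii) follows from (i). To prove (i), equip $Y=[0,1]\times\mathcal C^{\mathbb N}$ with $\nu=\mu\otimes P^{\mathbb N}$, and identify $(\mathbb R^K)^{\mathbb N}$ with $\mathbb R^{\mathbb N}$. By (2.2), the set
$$
B=\bigl\{(t,\xi,u_1,u_2,\dots):\ e_n(t,\xi,u_n)\not\to0\bigr\}\subset Y\times(\mathbb R^K)^{\mathbb N}
$$
is Borel.

Let $F\subset\pi B$ be closed. If $(t,X)\in F$, then $\sup_ue_n(t,X,u)\not\to0$. Since $X_1(t),X_2(t),\dots$ is an independent sample from $P_t$, the hypothesis gives $\mathsf P((t,X)\in F)=0$ for $\mu$-almost all $t$. Hence $\nu(F)=0$ by Fubini's theorem. By Lemma 3.1, $\nu^*(\pi B)=0$, so $\pi B$ lies in a Borel $\nu$-null set $N$.

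By Fubini's theorem again, almost every $\omega$ has the property that $(t,X(\omega))\notin N$ for $\mu$-almost all $t$. Fix such an $\omega$. By (2.3), we can choose $x_n\in\mathcal B$ with
$$
\Delta_n^{FD}(P)(\omega)\le\frac1n+\int_0^1e_n\bigl(t,X(\omega),x_n(t)\bigr)\,\mathrm d\mu(t).
$$
Whenever $(t,X(\omega))\notin N$, the point $(t,X(\omega),x_1(t),x_2(t),\dots)$ lies outside $B$, which means that the integrand tends to zero at $t$. The integrands are Borel and bounded by $1$, so dominated convergence gives $\Delta_n^{FD}(P)(\omega)\to0$. ∎

The curves $x_n$ are chosen after $\omega$ has been fixed, so they need not depend measurably on $\omega$.

### 4.2. Weak and uniform consistency

One estimate covers all the remaining modes. For a nonempty set $I\subset\mathbb N$ put
$$
r_I(Q)=\mathsf E\sup_{n\in I}\Delta_n^D(Q).
$$

**Theorem 4.2.** *Let $D$ satisfy* (D₇). *For each $P\in\mathcal P(\mathcal C)$ and each nonempty $I\subset\mathbb N$, there is a random variable $Z_I$ such that*
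$$
\sup_{n\in I}\Delta_n^{FD}(P)\le Z_I,\qquad \mathsf EZ_I=\int_0^1r_I(P_t)\,\mathrm d\mu(t). \tag{4.1}
$$
*Consequently:*

(i) *if $D$ satisfies* (wC₁) *at $P_t$ for $\mu$-almost all $t$, then $FD$ satisfies* (wC₁) *at $P$;*

(ii) *each of* (wC₂), (wC₃) *and* (sC₃) *passes from $D$ to $FD$.*

*Proof.* By Corollary 3.2, the function $S(t,\xi)=\sup_u\sup_{n\in I}e_n(t,\xi,u)$ agrees with a Borel function $G$ outside a Borel $\mu\otimes P^{\mathbb N}$-null set. Redefine $G$ to be $1$ on that set, so that $S\le G\le1$ everywhere. Put
$$
Z_I=\int_0^1G(t,X)\,\mathrm d\mu(t).
$$
The inequality in (4.1) follows from (2.3). For $\mu$-almost all $t$ we have $G(t,X)=S(t,X)$ almost surely, and so $\mathsf EG(t,X)=r_I(P_t)$. Fubini's theorem gives the $\mu$-measurability of $t\mapsto r_I(P_t)$ and the equality in (4.1).

For $\varepsilon,\eta>0$, Markov's inequality and the bound $\Delta_n^D\le1$ give
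$$
\mathsf P\Bigl(\sup_{n\in I}\Delta_n^{FD}(P)>\varepsilon\Bigr)\le\frac1\varepsilon\int_0^1r_I(P_t)\,\mathrm d\mu(t),
\qquad
r_I(Q)\le\eta+\mathsf P\Bigl(\sup_{n\in I}\Delta_n^D(Q)>\eta\Bigr).
$$
For (wC₁) and (wC₂), take $I=\{n\}$ and use dominated convergence. For (wC₃), take $I=\{n\}$ and bound the integral by $\sup_Qr_I(Q)$, which tends to zero by the second inequality. For (sC₃), do the same with $I=\{n,n+1,\dots\}$. ∎

**Remark 4.3.** The three weak statements are Theorem 5.2 of [14]. The inheritance of (sC₃) is not stated there. It applies to the halfspace and simplicial depths, which satisfy (D₇) and (sC₃) by Appendix A of [14].

### 4.3. The generalized median

Fix $P$ and put $h(t)=\sup_uD(u;P_t)$. Define the depth deficit and the set of generalized medians by
$$
\rho(x)=\int_0^1\bigl(h(t)-D(x(t);P_t)\bigr)\,\mathrm d\mu(t),\qquad FM=\{x\in\mathcal B:\rho(x)=0\}.
$$
Curves are compared in the distance
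$$
d_\mu(x,y)=\inf\bigl\{\varepsilon>0:\mu\{t:\|x(t)-y(t)\|>\varepsilon\}\le\varepsilon\bigr\},
$$
which describes convergence in $\mu$-measure. The following result is Theorem 5.4 of [14], with Borel sample medians allowed. For outer convergence, see Section 1.9 of [19].

**Theorem 4.4.** *Let $D$ satisfy* (D₄), (D₅) *and* (D₇), *let $P\in\mathcal P(\mathcal C)$, and let $\eta_n\downarrow0$. For each $\omega$, let $\hat x_n\in\mathcal B$ satisfy*
$$
FD(\hat x_n;P_n)\ge\sup_{x\in\mathcal B}FD(x;P_n)-\eta_n .
$$
*Then $FM\neq\emptyset$, and the following holds.*

(i) *If $D$ satisfies* (wC₁) *at $P_t$ for $\mu$-almost all $t$, then $d_\mu(\hat x_n,FM)\to0$ in outer probability.*

(ii) *If $D$ satisfies* (sC₁) *at $P_t$ for $\mu$-almost all $t$, then $d_\mu(\hat x_n,FM)\to0$ outer almost surely.*

*Proof.* By the assumptions, $h(t)>0$ and the set $\{u:D(u;P_t)\ge h(t)/2\}$ is compact. By upper semicontinuity, the set $M(t)$ of maximizers of $D(\cdot\,;P_t)$ is nonempty and compact, and
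$$
D(u_k;P_t)\to h(t)\quad\Longrightarrow\quad\operatorname{dist}(u_k,M(t))\to0. \tag{4.2}
$$

**Step 1.** We show that for each $x\in\mathcal B$ there is $y\in FM$ with $\|x(t)-y(t)\|=\operatorname{dist}(x(t),M(t))$ for $\mu$-almost all $t$.

Let $f_1,\dots,f_{K+2}$ be the following Borel functions of $(t,u)$:
$$
D(u;P_t),\quad-\|u-x(t)\|,\quad u^{(1)},\ \dots,\ u^{(K)}.
$$
For fixed $t$, maximize them in this order, each over the set of maximizers left by the previous one. These sets are nonempty and compact. Let $v_j(t)$ be the $j$th maximal value. The last set consists of the single point $(v_3(t),\dots,v_{K+2}(t))$, which is a point of $M(t)$ nearest to $x(t)$.

Suppose that $v_1,\dots,v_{j-1}$ are Borel on a Borel set $T$ with $\mu(T)=1$. Apply Corollary 3.2 to the function that equals $f_j$ on the Borel set
$$
\{(t,u):t\in T,\ f_i(t,u)=v_i(t)\text{ for all }i<j\}
$$
and equals $-\infty$ elsewhere. It shows that $v_j$ is Borel on $T$ once a further Borel null set is removed. After $K+2$ steps, define $y=(v_3,\dots,v_{K+2})$ on $T$ and $y=0$ elsewhere. This $y$ has the required properties. In particular, $FM\ne\emptyset$.

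**Step 2.** We show that the nondecreasing function
$$
\psi(s)=\sup\{d_\mu(x,FM):x\in\mathcal B,\ \rho(x)\le s\}
$$
tends to zero as $s\downarrow0$. Otherwise there are $\varepsilon>0$ and curves $x_k$ with $\rho(x_k)\to0$ and $d_\mu(x_k,FM)>\varepsilon$. The integrands defining $\rho(x_k)$ are nonnegative, so along a subsequence they tend to zero $\mu$-almost everywhere. By (4.2) and Step 1, there are $y_k\in FM$ with $x_k-y_k\to0$ $\mu$-almost everywhere along this subsequence. This contradicts $d_\mu(x_k,y_k)>\varepsilon$.

**Step 3.** For $y\in FM$, we have
$$
\rho(\hat x_n)=FD(y;P)-FD(\hat x_n;P)\le2\Delta_n^{FD}(P)+\eta_n.
$$
Any random variable $W_n\ge\Delta_n^{FD}(P)$ therefore gives the measurable bound $d_\mu(\hat x_n,FM)\le\psi(2W_n+\eta_n)$.

In case (i), take $W_n=Z_{\{n\}}$. In case (ii), take $W_n=\min_{k\le n}Z_{\{k,k+1,\dots\}}$. In both cases $\mathsf EW_n\to0$ by (4.1) and dominated convergence, so $W_n\to0$ in probability. In case (ii) the sequence $W_n$ is nonincreasing, so it also converges almost surely. Step 2 completes the proof. ∎

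## Appendix A. Discussion of the available proofs

### A.1. Comparison with earlier arguments

The proof of Theorem 5.3 in [14] integrates $\limsup_n\sup_ue_n(t,X,u)$ over time and over $\Omega$. It therefore needs parts (i) and (iv) of Theorem 3.1 there. The decisive step in part (iv) is quoted from [6].

The proof of Theorem 4.1 keeps $P$ fixed, so it needs no topology on $\mathcal P(\mathcal C)$. It integrates only Borel functions, and the quoted theory is replaced by Lemma 3.1. A reader who accepts the classical projection theorem can skip that lemma and is left with Section 4.1.

Among the elementary proofs of the projection theorem, Bass [1] represents measurable sets as projections from auxiliary compact Hausdorff spaces. Theodorakopoulos [18] represents them by monotone Suslin schemes. Dellacherie [5] and Lowther [12] use a form of the capacitability theorem for monotone classes. These treatments allow an abstract probability space, which is more than we need. Over a metric space, property (3.2) replaces these constructions: an intersection requires no new function, and a union requires one.

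### A.2. The role of the Borel assumption

One may ask whether Fubini's theorem and dominated convergence would suffice without Lemma 3.1. The next example shows that a proof of Theorem 4.1(i) from the usual axioms of set theory must use more about $D$ than its measurability for every completed probability measure. The example combines Sierpiński's well-ordering construction [17] with a Lusin set.

**Example A.1.** Assume the continuum hypothesis. Then $[0,1]$ has a strict well-ordering $\prec$ in which each point has countably many predecessors. There is also a set $L\subset\mathbb R$ of the cardinality of the continuum that meets every meagre set in a countable set ([16], Chap. 20). A finite nonatomic Borel measure on $\mathbb R$ vanishes on some $G_\delta$ set containing the rationals, whose complement is meagre. Hence $L$ is null for every such measure.

Take $K=2$, let $\mu$ be Lebesgue measure, and fix a bijection $\ell\colon[0,1]\to L$. For $v\in[0,1]$, the set $E_v=\{(t,v):t\in[0,1],\ v\prec t\}$ is a segment with countably many points removed, so it is Borel. Define
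$$
D(u;Q)=\begin{cases}1/2&\text{if }u^{(1)}=\ell(v)\text{ for some }v\text{ with }Q(E_v)>0,\\[2pt] 1&\text{otherwise.}\end{cases}
$$

This function is universally measurable. Given a probability measure on $\mathbb R^2\times\mathcal P(\mathbb R^2)$, let $\Lambda$ be the countable set of atoms of the law of $u^{(1)}$. The part of $\{D=1/2\}$ on which $u^{(1)}\in\Lambda$ is a countable union of Borel sets, because each map $Q\mapsto Q(E_v)$ is Borel. The remaining part lies in the null set $\{u^{(1)}\in L\setminus\Lambda\}$.

Let $X_i(t)=(t,V_i)$, where the $V_i$ are independent and uniform on $[0,1]$. Then $P_t(E_v)=0$ for all $t$ and $v$, so $D(\cdot\,;P_t)\equiv1$. For fixed $t$, almost surely no $V_i$ precedes $t$, and then $D(\cdot\,;P_{n,t}(X))\equiv1$ for all $n$. Thus $D$ satisfies (sC₁) at every $P_t$.

However, consider the constant curve $x\equiv(\ell(V_1),0)$. It has $D(x(t);P_{n,t}(X))=1/2$ whenever $V_1\prec t$, that is, for all but countably many $t$. Therefore, for every $n$ and every $\omega$,
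$$
FD(x;P)=1\qquad\text{and}\qquad FD(x;P_n)=\tfrac12 ,
$$
so $FD$ is not consistent at $P$.

In our proof, the additional property of Borel sets that excludes this behaviour is (3.2).
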